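\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ip}{\cI_{\mathrm{pred}}}
\newcommand{\Ic}{\cI_{\mathrm{caus}}}
\newcommand{\Ia}{\cI_{\mathrm{look}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}

\title{\textbf{The Price of Predictability in Virtual-Noise Generalization
Bounds for Stochastic Gradient Descent}}
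\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual perturbation bounds control the generalization error of stochastic
gradient descent through the information that a noisy copy of its trajectory
carries about the sample. Partohaghighi (2026) lets the noise covariance depend
on past minibatches, and excludes dependence on the current minibatch and on the
future. The bound remains valid under both kinds of dependence. We study how
much each can improve it, at a given budget for the expected trace of the noise.

For $T$ steps in dimension $d$, access to the current minibatch can reduce the
information by a factor of order $\sqrt{dT}/\log(dT)$, and no rule gains more
than $O(\sqrt{dT})$. Our main result is that the whole future adds little to
this. Every diagonal covariance rule that sees the entire run can be replaced by
one that sees only the minibatches drawn so far, at the price of a factor
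$O(\log(dT)/\log\log(dT))$. One-pass SGD examples show that this factor is
optimal up to a constant. For arbitrary covariance matrices the factor grows by
at most an additive $O(\log^2 d)$. All factors refer to one plus the
information, and the upper bounds need only square-integrable gradients.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The virtual perturbation method of Neu et al.~\cite{neu} adds Gaussian noise to
each step of SGD, in the analysis only. For an $R$-sub-Gaussian, $\mu$-smooth
loss and $n$ examples, it gives
\begin{equation}\label{eq:basic}
 |\mathrm{gen}|\le\sqrt{\frac{2R^2\,\cI}{n}}+\mu\,\E\sum_{t=1}^T\Tr\Sigma_t .
\end{equation}
Here $\Sigma_t$ is the noise covariance at step $t$, and $\cI$ is the mutual
information between the sample and the noisy path. Closed-form bounds follow by
estimating $\cI$ one step at a time. The strength of the method is therefore
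limited by the smallest $\cI$ that a given noise budget allows.

\subsection{Limitation: Predictable Covariances}

In~\cite{neu} the covariances are fixed in advance. Partohaghighi~\cite{source}
allows them to be \emph{predictable}, that is, determined by the minibatches
before step $t$. Section~10.4 of that paper lists two kinds of rule that its
proof does not treat: those that use the current minibatch, and those that use
later iterates.

Since virtual noise never enters the algorithm, \eqref{eq:basic} holds for both
(Proposition~\ref{prop:valid}). Both can also help. A rule that sees the current
minibatch can spend noise only where the gradient turns out to lie. A rule that
sees the future can pick one geometry that suits many steps, whereas a rule
without foresight may have to change geometry repeatedly and leak information at
every change. We call a rule \emph{causal} if it uses the past and current
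minibatches, and \emph{look-ahead} if it may use the whole sample.

\subsection{Our Approach: Simulating Look-Ahead Causally}

We treat the covariances of a look-ahead rule as a hidden variable. Along the
run we keep a summary of the history, and we add a fact to it only if a fixed
fraction of the summary's entropy remains informative about the hidden variable.
This caps the total entropy of the summary. The causal rule uses the conditional
mean of the hidden covariance given the summary.

The main step shows that this mean rarely misses an important direction: if it
did so often, some further fact would have been worth adding. An estimation
argument then shows that the noisy path itself leaks little.

\subsection{Contributions}

Write $N=dT$ and $\Lambda=\log N/\log\log N$.

\begin{itemize}
\item \textbf{A lower bound for every look-ahead rule.}
If a look-ahead rule has information $J$, then a causal rule with the same budget
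has information $O((\Lambda+\log^2d)(1+J))$. For diagonal covariances the bound
is $O(\Lambda(1+J))$ (Theorem~\ref{thm:main}). The diagonal case includes the
scalar, coordinate-wise and Adam-like families of~\cite{source}.

\item \textbf{Matching examples.}
Whenever $T\ge\log d$ and $d\ge\log^9T$, there is a one-pass SGD problem on which
a diagonal look-ahead rule beats every causal rule, diagonal or not, by a factor
$\Omega(\Lambda)$ (Theorem~\ref{thm:lower}).

\item \textbf{The value of the current minibatch.}
For $d\ge T$, there is a problem on which a causal rule has information
$O(\log N)$ and every predictable rule has $\Omega(\sqrt N)$
(Theorem~\ref{thm:current}). The ratio is optimal up to the logarithm
(Proposition~\ref{prop:fixed}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim}
fixes the setting. Section~\ref{sec:main} proves the comparison theorem,
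Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:discussion}
states what remains open. The appendices prove three technical lemmas.

\section{Related Work}\label{sec:related}

\subsection{Virtual Perturbation Analysis}

The mutual-information bound of Xu and Raginsky~\cite{xu} was decomposed along
noisy trajectories by Pensia et al.~\cite{pensia}. Neu et al.~\cite{neu} made the
noise virtual, and Wang and Mao~\cite{wangmao} sharpened the one-step estimates.
The closest work is~\cite{source}, which introduces predictable covariances but
does not compare the optimal bounds of different classes of rules. The idea that
an auxiliary trajectory may depend on the whole run is due to Peng et
al.~\cite{peng}, who use it to shift the trajectory. Our perturbations stay
centered, and only their covariances see the data.

\subsection{Limits of Information-Theoretic Bounds}

Haghifam et al.~\cite{haghifam}, Livni~\cite{livni} and Attias et
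al.~\cite{attias} construct convex problems on which information bounds miss the
true generalization rate. They compare a bound with the truth on hard instances.
Theorem~\ref{thm:main} compares two classes of bounds on every instance.

\subsection{Causal Coding and Online Algorithms}

The cost of causality is a classical topic in source
coding~\cite{gorbunov,neuhoff}. Typical guarantees, such as those
of~\cite{derpich} for stationary Gaussian sources, allow a constant loss per
sample. A constant loss per step would make \eqref{eq:basic} vacuous once
$T\ge n$. We need a multiplicative guarantee for arbitrary processes, in the
spirit of a prophet inequality~\cite{krengel}, and we know of no earlier one for
this problem. One of our examples adapts a device from lower bounds for online
set cover~\cite{alon}: the set of good choices shrinks at every step.

\subsection{Sources of the Techniques}

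Lemma~\ref{lem:advice} uses the link between mutual information and Hellinger
affinity developed by Haussler and Opper~\cite{haussler}.
Lemma~\ref{lem:summary} is an entropy-increment argument in the style of
Tao~\cite{tao}, and its conclusion is an approximate strong data processing
inequality~\cite{ahlswede}. Matrix versions of such inequalities are studied
in~\cite{gohari}. Lemma~\ref{lem:witness} runs an information
bottleneck~\cite{tishby} at several scales. It is inspired by Aaronson's
classical simulation of quantum messages~\cite{aaronson}.
Proposition~\ref{prop:fixed} is Maurey's averaging argument~\cite{pisier}.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

Logarithms are natural, $H$ is Shannon entropy, $h$ is binary entropy, and
$\|x\|_A^2=x^\top Ax$. The letters $c,C$ denote positive absolute constants. All
spaces are standard Borel. We assume $N=dT\ge16$.

\subsection{Stochastic Gradient Descent Dynamics}

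Let $S=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample and $\ell(w,z)$ a loss with
$w\in\R^d$. SGD makes the updates
\[
 W_{t+1}=W_t+X_t,\qquad X_t=-\eta_tG_t,\qquad t=1,\dots,T,
\]
where $G_t$ is the average gradient at $W_t$ on the minibatch $B_t$. We assume
$\E\|X_t\|^2<\infty$ and put $\cH_t=\sigma(B_1,\dots,B_t)$. The expected
difference between the population and empirical risks of $W_{T+1}$ is denoted by
$\mathrm{gen}$.

The initialization, step sizes and minibatch index sets are fixed. If they are
random, one can adjoin them to $S$ and adjoin those drawn so far to $\cH_t$.
Proposition~\ref{prop:valid} and Section~\ref{sec:main} then hold unchanged.

\subsection{Covariance Rules and Path Information}

\begin{definition}
A \emph{look-ahead rule} consists of a public seed $U$, independent of $S$, and
matrices $\Sigma_t=\Sigma_t(S,U)\succeq0$. It is \emph{causal} if $\Sigma_t$ is
$\cH_t\vee\sigma(U)$-measurable, and \emph{predictable} if $\Sigma_t$ is
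$\cH_{t-1}\vee\sigma(U)$-measurable. Its virtual path is
\[
 \widetilde W_1=W_1,\qquad \widetilde W_{t+1}=\widetilde W_t+Y_t,\qquad
 Y_t=X_t+\Sigma_t^{1/2}\zeta_t,
\]
where the $\zeta_t$ are standard Gaussian vectors, independent of each other and
of $(S,U)$. Its \emph{information} is $\cI=I(Y_{1:T};S\mid U)$ and its
\emph{cost} is $\E\sum_t\Tr\Sigma_t$.
\end{definition}

For $D>0$, let
\[
 \Ia(D)\le\Ic(D)\le\Ip(D)
\]
be the infima of $\cI$ over the rules of each class with cost at most $D$. The
superscript $\mathrm{diag}$ restricts to diagonal covariances. Adding a fixed
multiple of $\Id$ to each $\Sigma_t$ cannot increase $\cI$, so allowing singular
matrices is only a convenience.

\subsection{The Generalization Bound without Predictability}

\begin{proposition}\label{prop:valid}
Suppose $\ell(w,Z)$ is $R$-sub-Gaussian for every $w$, and $\ell(\cdot,z)$ is
$\mu$-smooth for every $z$. Then \eqref{eq:basic} holds for every look-ahead
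rule. If $\bar g$ is the population gradient and $\Sigma_t^{\mathrm{ref}}\succ0$
is a function of $(\widetilde W_{1:t},U)$, then
\begin{equation}\label{eq:closed}
 \cI\le\sum_{t=1}^T\E\Big[\frac{\eta_t^2}{2}
 \|G_t-\bar g(\widetilde W_t)\|^2_{(\Sigma_t^{\mathrm{ref}})^{-1}}
 +\KL\big(\cN(0,\Sigma_t)\,\|\,\cN(0,\Sigma_t^{\mathrm{ref}})\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
By~\cite{xu}, the generalization error of $\widetilde W_{T+1}$ has absolute value
at most $\sqrt{2R^2I(\widetilde W_{T+1};S)/n}$, and
$I(\widetilde W_{T+1};S)\le\cI$. Given $(S,U)$, the vector
$\widetilde W_{T+1}-W_{T+1}$ is centered with covariance $\sum_t\Sigma_t$. By
smoothness it changes each expected risk by at most $\mu/2$ times the cost. This
gives \eqref{eq:basic}.

Given $(S,U,Y_{<t})$, the law of $Y_t$ is $\cN(X_t,\Sigma_t)$. So
$I(Y_t;S\mid Y_{<t},U)$ is at most the expected divergence of this law from
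$\cN(-\eta_t\bar g(\widetilde W_t),\Sigma_t^{\mathrm{ref}})$. Summing over $t$
gives \eqref{eq:closed}.
\end{proof}

The information term in Theorem~1 of~\cite{source} is an upper bound on the right
side of \eqref{eq:closed}. Our lower bounds on $\cI$ therefore apply to that
term, and to any refinement of it through better reference kernels.

\subsection{Standard Tools}

We use the Donsker--Varadhan formula
\begin{equation}\label{eq:dv}
 \KL(P'\|P)=\sup_{f\text{ bounded}}\big\{\E_{P'}f-\log\E_Pe^f\big\},
\end{equation}
and the I-MMSE identity~\cite{gsv}: if $X$ is square integrable and $\zeta$ is an
independent standard Gaussian vector, then
\begin{equation}\label{eq:immse}
 I(X;X+\zeta)=\frac12\int_0^1\E\big\|X-\E[X\mid\sqrt sX+\zeta]\big\|^2\,ds .
\end{equation}
If the covariances are functions of a discrete label $\Theta=\Theta(S)$, and
$X_t$ lies in the range of $\Sigma_t$, then conditioning on $\Theta$ and
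comparing with $\cN(0,\Sigma_t)$ gives
\begin{equation}\label{eq:label}
 \cI\le H(\Theta)+\tfrac12\textstyle\sum_t\E\|X_t\|^2_{\Sigma_t^{+}},
\end{equation}
where $\Sigma_t^+$ is the pseudo-inverse. Finally, by Markov's inequality, the
seed of any rule can be fixed at a value that increases the information and the
cost by a factor of at most $3$ each.

\section{Main Theoretical Results}\label{sec:main}

\subsection{From a Look-Ahead Rule to Advice}

We first extract from a look-ahead rule a guess $m_t$ for each increment,
together with an ellipsoid $K_t$ that describes the error of the guess.

\begin{lemma}[Advice]\label{lem:advice}
Suppose a look-ahead rule has information $J<\infty$ and cost at most $D$. Then
there is a random element $A=(K,m)=(K_t,m_t)_{t\le T}$, jointly distributed with
$S$, such that $K_t\succeq(D/N)\Id$ and
\[
 \sum_t\E\Tr K_t\le4D,\qquad I(A;S)\le15J,\qquad
 \sum_t\E\|X_t-m_t\|^2_{K_t^{-1}}\le96J .
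\]
If the rule is diagonal, so are the $K_t$.
\end{lemma}

The proof is in Appendix~\ref{app:advice}.

\subsection{A Causal Summary of the History}

\begin{lemma}[Summary]\label{lem:summary}
Let $I(K;S)<\infty$ and $L\ge1$. There are countably valued, $\cH_t$-measurable
variables $M_t$, each determining its predecessors, with $H(M_T)\le L\,I(K;S)$
and the following property. Let $P$ be the law of $(S,K)$ conditioned on an atom
of $M_t$. Then every law $P'$ with an $\cH_t$-measurable density $dP'/dP$
satisfies
\begin{equation}\label{eq:sdpi}
 L\,\KL(P'_K\|P_K)\le2\,\KL(P'\|P)+3 .
\end{equation}
\end{lemma}

\begin{proof}
Call a countable partition $M$ of the sample space \emph{economical} if
$H(M)\le L\,I(M;K)$. Its entropy is then at most $L\,I(K;S)$. Let $M_0$ be
trivial.

Given an economical $M_{t-1}$, put $M^0=M_{t-1}$. Among the economical
$\cH_t$-measurable refinements of $M^j$, choose $M^{j+1}$ with entropy within
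$2^{-j}$ of the supremum. Minus the log-probability of the cell of $M^j$
containing $S$ increases with $j$ and has bounded mean. Hence the common
refinement $M_t$ of all the $M^j$ is countable up to a null set, and
$H(M_t)=\lim_jH(M^j)\le L\,I(M_t;K)$. By construction, no economical
$\cH_t$-measurable refinement of $M_t$ has larger entropy.

Fix an atom, and let $F\in\cH_t$ have $P(F)=\beta>0$. If
$L\,I_P(\one_F;K)>h(\beta)$, splitting the atom along $F$ would give such a
refinement. Therefore
\[
 L\beta\,\KL(P_{K\mid F}\|P_K)\le L\,I_P(\one_F;K)\le h(\beta)
 \le\beta\log(e/\beta).
\]
Let $f$ be bounded with $\E_Pe^{f(K)}=1$, and put $\Phi=L\,\E_P[f(K)\mid\cH_t]$.
If $F=\{\Phi>u\}$ has positive probability, then \eqref{eq:dv} gives
$L\,\KL(P_{K\mid F}\|P_K)\ge u$. Thus $P(\Phi>u)\le e^{1-u}$ for all $u$, which
implies $\E_Pe^{\Phi/2}\le2\sqrt e$. Since $dP'/dP$ is $\cH_t$-measurable, a
second use of \eqref{eq:dv} gives
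\[
 L\,\E_{P'}f(K)=\E_{P'}\Phi\le2\,\KL(P'\|P)+\log(4e).
\]
Take the supremum over $f$.
\end{proof}

\subsection{Spectral Control from the Summary}

Suppose a subspace determined by $K$ captures little of any fixed direction on
average. We show that, under \eqref{eq:sdpi}, the history can rarely name a
direction that the subspace mostly captures. Naming a coordinate direction takes
$\log d$ nats, and \eqref{eq:sdpi} applies directly. Naming a general direction
may take order $d$ nats. The next lemma, proved in Appendix~\ref{app:witness},
supplies a more efficient description.

\begin{lemma}[Efficient description of a direction]\label{lem:witness}
Let $x$ be a random unit vector in $\R^d$ taking at most $e^{4d}$ values. Let
$\Pi=\Pi(K)$ be an orthogonal projection with $\E\,x^\top\Pi x\ge2/5$. There is a
random variable $V$, generated from $x$ with independent randomness, such that
\[
 \E\Tr(\rho_V\Pi)\ge\tfrac14\qquad\text{and}\qquad I(V;x)\le L_0\,I(V;K).
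\]
Here $\rho_V=\E[xx^\top\mid V]$ and $L_0=100\lceil\log_2(8d)\rceil(2\log d+1)$.
\end{lemma}

\begin{lemma}[Spectral control]\label{lem:spectral}
Let $P$ satisfy \eqref{eq:sdpi} with $L\ge256$, and let $\Pi=\Pi(K)$ be an
orthogonal projection with $\E_P\Pi\preceq\Id/L$. Suppose that $\Pi$ is diagonal
or that $L\ge4L_0$. Then
\[
 P\big(\|\E_P[\Pi\mid\cH_t]\|_{\mathrm{op}}>\tfrac12\big)\le5d\,L^{-L/32}.
\]
\end{lemma}

\begin{proof}
Call the event $F$ and assume $\beta=P(F)>0$. On $F$, choose an
$\cH_t$-measurable unit vector $x$ with $x^\top\E_P[\Pi\mid\cH_t]x\ge2/5$. In the
diagonal case take a coordinate vector, and put $V=x$. Otherwise take $x$ from a
fixed $\frac1{20}$-net of the sphere with at most $41^d\le e^{4d}$ points, and
obtain $V$ from Lemma~\ref{lem:witness} under $P(\cdot\mid F)$. Below, mutual
informations and unmarked expectations are taken under $P(\cdot\mid F)$.

Let $P^v$ be the law of $(S,K)$ given $F$ and $V=v$. Its density with respect to
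$P$ is $\one_F$ times a function of $x$, so it is $\cH_t$-measurable. Also
$\E\,\KL(P^V\|P)=I(V;x)+\log(1/\beta)$. Put $\kappa=\E\,\KL(P^V_K\|P_K)$, which
is at least $I(V;K)$. Averaging \eqref{eq:sdpi} gives
\begin{equation}\label{eq:kappa}
 L\kappa\le2I(V;x)+2\log(1/\beta)+3 .
\end{equation}

For each $v$, the function $f_v=\Tr(\rho_v\Pi)\log L$ satisfies
$\E_Pe^{f_v}\le1+L\,\E_P\Tr(\rho_v\Pi)\le2$, because $\Tr(\rho_v\Pi)\in[0,1]$. By
\eqref{eq:dv},
\[
 \kappa\ge\tfrac14\log L-\log2\ge\tfrac18\log L .
\]
In the diagonal case $I(V;x)\le\log d$. In the other case
$2I(V;x)\le2L_0\kappa\le L\kappa/2$. In both, \eqref{eq:kappa} yields
$\frac1{16}L\log L\le2\log(d/\beta)+3$, which implies the claim.
\end{proof}

\subsection{Main Comparison Theorem}

\begin{theorem}[Causal simulation of look-ahead]\label{thm:main}
For every SGD problem and every budget $D>0$,
\begin{align*}
 \Ic^{\mathrm{diag}}(D)&\le C\Lambda\,\big(1+\Ia^{\mathrm{diag}}(D)\big),\\
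 \Ic(D)&\le C(\Lambda+\log^2d)\,\big(1+\Ia(D)\big).
\end{align*}
The causal rules can be taken positive definite and without a seed.
\end{theorem}

\begin{proof}
Fix a look-ahead rule with information $J<\infty$ and cost at most $D$. Let
$A=(K,m)$ be given by Lemma~\ref{lem:advice}, and put
$Q_t=\E\|X_t-m_t\|^2_{K_t^{-1}}$ and $Q=\sum_tQ_t$. Take $L=C\Lambda$ in the
diagonal case and $L=C(\Lambda+\log^2d)$ otherwise. For a large enough $C$ we
have $L\ge256$ and $5dL^{-L/32}\le N^{-3}$, and in the second case $L\ge4L_0$.

\paragraph{Step 1: The causal rule.}
With $M_t$ from Lemma~\ref{lem:summary}, define
\[
 \Sigma_t=\tfrac14\,\E[K_t\mid M_t].
\]
This rule is causal, has cost at most $D$, and satisfies
$\Sigma_t\succeq\frac{D}{4N}\Id$. It is diagonal if the $K_t$ are. From now on
$Y_t=X_t+\Sigma_t^{1/2}\zeta_t$ refers to this rule, with the $\zeta_t$
independent of $(S,A)$.

Whiten by setting $\tilde X_t=\Sigma_t^{-1/2}X_t$,
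$\tilde m_t=\Sigma_t^{-1/2}m_t$ and
$\tilde K_t=\Sigma_t^{-1/2}K_t\Sigma_t^{-1/2}$. Let $\Pi_t$ project onto the
eigenspaces of $\tilde K_t$ with eigenvalue above $4L$. Since
$\Id-\Pi_t\preceq4L\tilde K_t^{-1}$,
\begin{equation}\label{eq:outside}
 \E\|(\Id-\Pi_t)(\tilde X_t-\tilde m_t)\|^2\le4LQ_t .
\end{equation}
Since $\E[\tilde K_t\mid M_t]=4\,\Id$, we have $\E[\Pi_t\mid M_t]\preceq\Id/L$.
On each atom of $M_t$, the projection $\Pi_t$ is a function of $K$. By
Lemma~\ref{lem:spectral}, the event
\[
 F_t=\big\{\|\E[\Pi_t\mid\cH_t]\|_{\mathrm{op}}>\tfrac12\big\}\in\cH_t
\]
has probability $\beta_t\le N^{-3}$.

\paragraph{Step 2: Chain rule.}
Let $O_t=(M_t,\one_{F_t})$ and $\cG_t=\sigma(O_{1:t},Y_{<t})$, and put
\[
 u_t=I(Y_t;S\mid\cG_t),\qquad v_t=I(Y_t;A\mid\cG_t),\qquad
 w_t=I(Y_t;S\mid\cG_t,A).
\]
Because $\zeta_t$ is independent of $(S,A,\cG_t)$, we have $u_t=v_t+w_t$. These
quantities are finite, since $\tilde X_t$ is square integrable. The chain rule
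along $O_1,Y_1,\dots,O_T,Y_T$ gives
\begin{equation}\label{eq:chain}
 \cI\le H(M_T)+T\,h(N^{-3})+\sum_tu_t,\qquad
 \sum_tv_t\le I(O_{1:T},Y_{1:T};A)\le I(S;A).
\end{equation}
As $F_t\in\cG_t$, we can split $w_t=w_t'+w_t''$ into the contributions of $F_t^c$
and $F_t$.

\paragraph{Step 3: Outside $F_t$, the advice halves the estimation error.}
For $s\in[0,1]$, let $\hat X=\E[\tilde X_t\mid\cG_t,\sqrt s\tilde X_t+\zeta_t]$
and $e_s=\tilde X_t-\hat X$. By \eqref{eq:immse}, applied conditionally,
$u_t=\frac12\int_0^1\E\|e_s\|^2ds$.

An observer who also knows $A$ can use the estimate
$\Pi_t\hat X+(\Id-\Pi_t)\tilde m_t$. Its squared error is
\[
 e_s^\top\Pi_te_s+\|(\Id-\Pi_t)(\tilde X_t-\tilde m_t)\|^2 .
\]
The rule is causal, so $e_s$ is measurable with respect to
$\cH_t\vee\sigma(\zeta_{1:t})$. Also $\zeta_{1:t}$ is independent of $(S,A)$.
Hence
\[
 \E\big[\one_{F_t^c}\,e_s^\top\Pi_te_s\big]
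 =\E\big[\one_{F_t^c}\,e_s^\top\E[\Pi_t\mid\cH_t]\,e_s\big]
 \le\tfrac12\E\|e_s\|^2 .
\]
Apply \eqref{eq:immse} conditionally on $(\cG_t,A)$ and use \eqref{eq:outside}.
This gives $w_t'\le\frac12u_t+2LQ_t$, and therefore
\begin{equation}\label{eq:halving}
 u_t\le2v_t+4LQ_t+2w_t'' .
\end{equation}

\paragraph{Step 4: The events $F_t$ contribute little.}
Put $\delta_t=\tilde X_t-\tilde m_t$. We have
$\|\delta_t\|^2\le\frac{4N}D\Tr(K_t)\,\|X_t-m_t\|^2_{K_t^{-1}}$, so
$\E\|\delta_t\|\le4\sqrt{NQ}$ by Cauchy--Schwarz. Assume $\beta_t>0$.
Conditioning reduces entropy, so $w_t''/\beta_t$ is at most the differential
entropy of $\delta_t+\zeta_t$ given $F_t$, minus that of $\zeta_t$. A real
variable $y$ has differential entropy at most $\log(2e\,\E|y|)$. Applying this to
each coordinate, and using $\log(1+a)\le\sqrt a$,
\[
 w_t''\le\beta_td\Big(1+\log\Big(1+\frac{\E\|\delta_t\|}{\beta_t}\Big)\Big)
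 \le d\Big(\beta_t+\sqrt{\beta_t\,\E\|\delta_t\|}\Big).
\]
Thus $\sum_tw_t''\le1+2Q^{1/4}$. With \eqref{eq:chain} and \eqref{eq:halving},
\[
 \cI\le(L+2)\,I(A;S)+4LQ+4Q^{1/4}+3 .
\]
By Lemma~\ref{lem:advice}, the right side is $O(L(1+J))$.
\end{proof}

\subsection{Readable Corollaries}

For each class $\star$, let
$\mathcal B_\star=\inf_{D>0}\{\sqrt{2R^2\cI_\star(D)/n}+\mu D\}$ be the best
value of \eqref{eq:basic}. Taking square roots in Theorem~\ref{thm:main} gives
the following.

\begin{corollary}\label{cor:bounds}
$\mathcal B_{\mathrm{caus}}\le
C\sqrt{\Lambda+\log^2d}\,\big(\mathcal B_{\mathrm{look}}+R/\sqrt n\big)$. For
diagonal rules the term $\log^2d$ can be dropped.
\end{corollary}

Without the current minibatch, one still has a polynomial comparison.

\begin{proposition}\label{prop:fixed}
$\Ip(D)\le2\sqrt N\,(1+\Ia(D))$. The fixed rule $\Sigma_t=(D/N)\Id$ achieves this
bound.
\end{proposition}

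\begin{proof}
Take a look-ahead rule with information $J$ and cost at most $D$. Run it
$k=\lceil\sqrt N\rceil$ times on the same sample, with independent seeds and
noise. The average $\bar Y\in\R^N$ of the $k$ increment sequences satisfies
$I(\bar Y;S)\le kJ$ and $\E\|\bar Y-X_{1:T}\|^2\le D/k$. Condition on $\bar Y$
and compare with $\cN(\bar Y,(D/N)\Id)$. The fixed rule then has information at
most $kJ+N/(2k)$.
\end{proof}

\section{Matching Examples}\label{sec:examples}

All examples use one-pass SGD started at $0$, with $n=T$, $B_t=\{Z_t\}$ and
$\eta_t=1$. Their losses are smooth and compactly supported in $w$, and their
data take finitely many values. So Proposition~\ref{prop:valid} applies to them.
Coordinates that are not mentioned have zero increments.

\subsection{Masking Random Signs}

To hide random signs, a rule must make the coordinates that carry them visibly
noisy.

\begin{lemma}\label{lem:signs}
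Let $s$ be uniform on $\{\pm1\}^k$. Let $y\in\R^k$ be such that, given some
$\sigma$-field that determines $s$, each $y_a$ is Gaussian with mean
$s_a/\sqrt k$. Suppose $I(y;s)\le I_0$, where $0<I_0\le k/144$. Then the expected
fraction of coordinates with $|y_a|\ge\vartheta:=1/(48\sqrt{I_0})$ is at least
$1/2$.
\end{lemma}

\begin{proof}
For fixed $y$, the sum $\sum_as_a\,\mathrm{sign}(y_a)$ is $\sqrt k$-sub-Gaussian
in $s$. By \eqref{eq:dv}, its expectation under the joint law is at most
$\sqrt{2kI_0}$.

Let $\sigma_a^2$ be the conditional variance of $y_a$, and let $g\sim\cN(0,1)$.
The conditional mean of $s_a\,\mathrm{sign}(y_a)$ is
$\PP(|g|\le1/(\sqrt k\sigma_a))\ge0$. Since $4\vartheta\sqrt k\ge1$, this mean is
at least $1/(8\vartheta\sqrt k)$ when $\sigma_a\le4\vartheta$. The expected
fraction of such coordinates is therefore at most $8\vartheta\sqrt{2I_0}<1/4$.
When $\sigma_a>4\vartheta$, the conditional probability that $|y_a|<\vartheta$ is
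at most $1/4$.
\end{proof}

In each application, $y$ is the restriction of an increment $Y_t$ to the support
of $X_t$. The signs are independent of the time, the support and the seed.
Conditioning on these shows that $I(y;s)\le\cI$.

\subsection{Nested Subspaces: Dependence on the Dimension}

Let $r$ be large, let $p\in[r^5,2r^5]$ be prime, and index coordinates by
$\mathbb V=\mathbb F_p^{4r}$. Let $C_1$ be a uniformly random $r$-dimensional
subspace of $\mathbb V$, and let $C_{t+1}$ be a uniformly random hyperplane of
$C_t$. Thus $C_r$ is a line and $C_{r+1}=\{0\}$. For $t\le r$, let $X_t$ have
independent uniform entries $\pm|C_t^\perp|^{-1/2}$ on the annihilator
$C_t^\perp\subseteq\mathbb V$, and zeros elsewhere. For $t>r$, let $X_t=0$.

This process is driven by i.i.d.\ data. Let each $Z_t$ contain, independently and
uniformly, an $r$-dimensional subspace, a hyperplane of every nonzero subspace,
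and a sign vector. Step $t$ reads $C_t$ and its signs from $Z_t$. By
Lemma~\ref{lem:realize} in Appendix~\ref{app:realize}, the $X_t$ are SGD
increments once we add one coordinate with increments in $(0,1/T)$.

\begin{proposition}\label{prop:flag}
Let $T\ge r$, $d>p^{4r}$ and $D=2rp^{4r-1}$. For all large $r$,
\[
 1+\Ia^{\mathrm{diag}}(D)\le5r\log p,\qquad \Ic(rD)\ge\tfrac13r^2\log p .
\]
\end{proposition}

\begin{proof}
All supports $C_t^\perp$ with $t\le r$ lie in $C_r^\perp$. The look-ahead rule
uses unit variance on $C_r^\perp$ during the first $r$ steps, and variance $1/T$
on the extra coordinate throughout. Its cost is $rp^{4r-1}+1\le D$. By
\eqref{eq:label} with $\Theta=C_r$, its information is at most
$4r\log p+(r+1)/2$.

Now take a causal rule of cost at most $rD$. We may assume that
$\cI\le I_0:=r^2\log p$.

\paragraph{Step 1: Each step separates consecutive subspaces.}
For $t\le r$, define $f_t:\mathbb V\to\{0,1\}$ by
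$f_t(a)=\one\{|Y_{t,a}|\ge\vartheta\}$. Write $\avg_E f$ for the average of $f$
over a set $E$. Lemma~\ref{lem:signs} gives $\E\avg_{C_t^\perp}f_t\ge1/2$.
Markov's inequality gives
\[
 \E\avg_{\mathbb V}f_t\le\frac{1+rD}{\vartheta^2p^{4r}}
 =O\Big(\frac{r^4\log p}{p}\Big)=o(1).
\]
By causality, $C_{t+1}$ is still a uniform hyperplane of $C_t$ given $(C_t,Y_t)$.
So a uniform point of $C_{t+1}^\perp$ lies in $C_t^\perp$ with probability $1/p$,
and is otherwise uniform on $\mathbb V\setminus C_t^\perp$. The latter set has
density at least $1-1/p$. Hence
$\E\avg_{C_{t+1}^\perp}f_t\le1/p+\E\avg_{\mathbb V}f_t=o(1)$. The difference
\[
 \Delta_t=\avg_{C_t^\perp}f_t-\avg_{C_{t+1}^\perp}f_t
\]
is at most $1$ and has mean at least $2/5$. Thus $\PP(\Delta_t\ge1/5)\ge1/4$.

\paragraph{Step 2: The separations carry distinct information.}
Let $\hat f_t(\xi)=\avg_{a\in\mathbb V}f_t(a)e^{-2\pi i\,\xi\cdot a/p}$. By
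Parseval's identity, $q_t=|\hat f_t|^2$ is a measure on $\mathbb V$ of mass at
most $1$. For any subspace $E$ we have
$\avg_{E^\perp}f_t=\sum_{\xi\in E}\hat f_t(\xi)$. So
$\Delta_t=\sum_{\xi\in C_t\setminus C_{t+1}}\hat f_t(\xi)$, and Cauchy--Schwarz
gives $q_t(C_t\setminus C_{t+1})\ge\Delta_t^2p^{-r}$. Define
\[
 \Psi=\prod_{t=1}^r\big(1+p^{3r}\,q_t(C_t\setminus C_{t+1})\big).
\]
By Step 1, $\E\log\Psi\ge\frac r4\log(p^{2r}/25)$.

Suppose instead that $C_{1:r}$ is drawn independently of $Y$. Fix
$\mathcal T\subseteq\{1,\dots,r\}$ and vectors $(\xi_t)_{t\in\mathcal T}$. If
$\xi_t\in C_t\setminus C_{t+1}$ for all $t\in\mathcal T$, then these vectors are
linearly independent and lie in $C_1$. This has probability at most
\[
 \prod_{0\le i<|\mathcal T|}\frac{p^r-p^i}{p^{4r}-p^i}\le p^{-3r|\mathcal T|}.
\]
Expanding the product shows that $\Psi$ has mean at most $2^r$ under
independence. By \eqref{eq:dv},
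\[
 \cI\ge I(Y;C_{1:r})\ge\frac r4\log\frac{p^{2r}}{25}-r\log2
 \ge\frac13r^2\log p .\qedhere
\]
\end{proof}

\subsection{Rare Gradients: Dependence on the Horizon}

Take $p$ blocks of $k$ coordinates each, where $pk\le d$ and $T\ge2$. With
probability $1-1/T$, let $Z_t=0$. Otherwise let $Z_t$ have independent uniform
entries $\pm k^{-1/2}$ on one uniformly chosen block, which we say is
\emph{hit}. The loss is $-\langle w,z\rangle$, multiplied by a smooth cutoff that
equals $1$ for $\|w\|\le T+1$. Then $X_t=Z_t$. Let $\tau$ be the first time at
which a block is hit, and let $b$ be that block. For $t\le T$ and $j\le p$,
\[
 \PP(\tau\le T)\ge\tfrac12,\qquad\PP(\tau>T)\ge\tfrac14,\qquad
 \PP(\tau=t,\,b=j)\le\tfrac1{Tp}.
\]

\begin{proposition}\label{prop:rare}
Let $p=k=\lceil\log^4T\rceil$ and $D=Tk$. For all large $T$,
\[
 1+\Ia^{\mathrm{diag}}(D)\le5\log\log T,\qquad\Ic(D\log T)\ge\tfrac1{40}\log T .
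\]
\end{proposition}

\begin{proof}
The look-ahead rule uses unit variance, at all times, on every block that is ever
hit. Each block is hit with probability at most $1/p$. So the cost is at most
$D$, and \eqref{eq:label} gives $\cI\le p\,h(1/p)+\frac12\le\log(ep)+\frac12$.

Take a causal rule with cost at most $D\log T$ and information $\cI\le\log T$.
Fix its seed, losing a factor $3$ in both. We show that the path reveals $\tau$.

On $\{\tau>t\}$ the covariance is a deterministic matrix $\Sigma_t^0$, and
$\sum_t\Tr\Sigma_t^0\le12Tk\log T$. Call a pair $(t,j)$ \emph{quiet} if the trace
of $\Sigma_t^0$ on block $j$ is at most $v=240k\log T/p$. At most $Tp/20$ pairs
are not quiet. Apply Lemma~\ref{lem:signs} to block $b$ of $Y_\tau$,
conditionally on $\{\tau\le T\}$, with $I_0=6\log T$. With conditional
probability at least $1/3$, a quarter of the coordinates have size at least
$\vartheta$.

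Raise an alarm at time $t$ if, for some quiet pair $(t,j)$, block $j$ of $Y_t$
has squared norm at least $k\vartheta^2/4$. The probability that $\tau\le T$ and
an alarm is raised at time $\tau$ is at least $\frac16-\frac1{20}$. A centered
Gaussian vector $g$ with $\E\|g\|^2\le v$ satisfies
$\E e^{\|g\|^2/(4v)}\le\sqrt2$. So the probability of an alarm before $\tau$ is
at most
\[
 \sqrt2\,Tp\,e^{-k\vartheta^2/(16v)}\le\sqrt2\,Tp\,e^{-c\log^2T}=o(1).
\]
The first alarm therefore occurs at time $\tau\le T$ with probability at least
$1/10$. If $Y$ and $\tau$ were independent, this probability would be at most
$1/T$. By \eqref{eq:dv}, $3\cI\ge\frac1{10}\log T-\log2$.
\end{proof}

\begin{theorem}[The factor $\Lambda$ is necessary]\label{thm:lower}
Let $N$ exceed an absolute constant, and let $T\ge\log d$ and $d\ge\log^9T$.
There are a one-pass SGD problem and a budget $D$ such that
\[
 \Ic(c\Lambda D)\ge c\Lambda\,\big(1+\Ia^{\mathrm{diag}}(D)\big).
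\]
\end{theorem}

\begin{proof}
If $d\ge T$, use Proposition~\ref{prop:flag} with
$r=\lfloor\log d/(25\log\log d)\rfloor$. Then $r\le T$, $p^{4r}<d$, and $r$ has
order $\Lambda$. If $d<T$, use Proposition~\ref{prop:rare}. Then $pk\le d$, and
$\log T/\log\log T$ has order $\Lambda$.
\end{proof}

\begin{remark}
The theorem gives the causal rule a larger budget, so the separation passes to
the optimized bounds. Put $J=1+\Ia^{\mathrm{diag}}(D)$, and enlarge $R$ or $\mu$
until $\mu D=R\sqrt{J/n}$. Then $\mathcal B_{\mathrm{look}}+R/\sqrt n\le4\mu D$,
while $\mathcal B_{\mathrm{caus}}\ge\sqrt{c\Lambda}\,\mu D$. So the factor
$\sqrt\Lambda$ in Corollary~\ref{cor:bounds} cannot be reduced.
\end{remark}

\subsection{The Current Minibatch}

The same linear loss shows that Theorem~\ref{thm:main} fails for predictable
rules.

\begin{theorem}\label{thm:current}
For $d\ge T\ge2$, there are a one-pass SGD problem and a budget $D$ such that
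\[
 \Ic^{\mathrm{diag}}(D)\le2+\log N,\qquad\Ip(D)\ge c\sqrt N .
\]
\end{theorem}

\begin{proof}
Use the rare-gradient problem with $p=\lfloor\sqrt{d/T}\rfloor$ and $k=D=pT$, so
that $pk\le d$ and $k\ge\sqrt N/2$. The causal rule puts unit variance on the
block hit at the current step, if there is one. Its cost is $k$, and
\eqref{eq:label} gives $\cI\le\log(eTp)+\frac12$.

For a predictable rule, $\Sigma_t$ is independent of $Z_t$. So the expected trace
that it places on the block being hit, summed over $t$, is at most $D/(pT)=1$.
Block $b$ of $Y_\tau$, denoted $y$, thus satisfies
$\E[\|y\|^2\mid\tau\le T]\le3$. Suppose $\cI\le k/30000$. Then
Lemma~\ref{lem:signs} applies conditionally on $\{\tau\le T\}$ with
$I_0=k/15000$. It gives $\E[\|y\|^2\mid\tau\le T]\ge k\vartheta^2/2>3$, a
contradiction.
\end{proof}

\subsection{Summary}

The table gives the order of the largest factor by which each relaxation can
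reduce $1+\cI$ at a fixed budget. The lower bounds hold in the ranges of $(d,T)$
stated in Theorems~\ref{thm:lower} and~\ref{thm:current}.

\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{Relaxation}&\textbf{Lower bound}&\textbf{Upper bound}\\
\midrule
Predictable to causal, or to look-ahead&$\sqrt N/\log N$&$\sqrt N$\\
Causal to look-ahead, diagonal&$\Lambda$&$\Lambda$\\
Causal to look-ahead, general&$\Lambda$&$\Lambda+\log^2d$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion: What Remains Open}\label{sec:discussion}

For general covariances, our bounds match when $\log^2d=O(\Lambda)$. Otherwise we
do not know whether the term $\log^2d$ is needed. It enters only through
Lemma~\ref{lem:witness}.

The causal rule of Theorem~\ref{thm:main} is evaluated by its path information.
We do not claim that the closed form \eqref{eq:closed}, with its particular
Gaussian reference kernel, is equally small for that rule. The loss in
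Proposition~\ref{prop:flag} is nonconvex, and we do not control its smoothness
constant.

All comparisons use the trace penalty in \eqref{eq:basic}. They do not cover a
penalty weighted by the data-dependent Hessian at the output. Nor do they cover
the signed penalty of~\cite{source} before it is bounded by smoothness.
Optimizing a signed penalty over the noise level can simply return the
generalization error itself, as observed in~\cite{haghifam}.

\section{Conclusion}

Predictability can cost a factor of nearly $\sqrt{dT}$ in the information term of
a virtual perturbation bound. On every problem, letting the covariance see the
current minibatch recovers the loss up to a polylogarithmic factor. For diagonal
covariances, the remaining worst-case value of the future is
$\Theta(\log(dT)/\log\log(dT))$.

\appendix

\section{Proof of the Advice Lemma}\label{app:advice}

The Bhattacharyya distance $-\log\int\sqrt{pp'}$ between nondegenerate Gaussians
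$\cN(x,\Xi)$ and $\cN(x',\Xi')$ equals
\begin{equation}\label{eq:bhat}
 \frac14\|x-x'\|^2_{(\Xi+\Xi')^{-1}}
 +\frac12\log\frac{\det\frac{\Xi+\Xi'}2}{\sqrt{\det\Xi\det\Xi'}} .
\end{equation}
Both terms are nonnegative.

\begin{lemma}[Resampling]\label{lem:resample}
Suppose that, given $(V,S)$, the vector $Y$ has a nondegenerate Gaussian law
$P_{V,S}$. Given $(V,Y)$, let $S'$ be an independent copy of $S$. Then the
expected Bhattacharyya distance between $P_{V,S}$ and $P_{V,S'}$ is at most
$I(Y;S\mid V)$.
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $Y$ given $(V,S,S')$. Since $S$ and $S'$ are independent
given $(V,Y)$,
\[
 \E\,\KL(\nu\|P_{V,S})=I(Y;S'\mid V,S)\le I(Y;S'\mid V)=I(Y;S\mid V).
\]
By symmetry the same bound holds with $P_{V,S'}$. By Jensen's inequality, the
average of $\KL(\nu\|P_{V,S})$ and $\KL(\nu\|P_{V,S'})$ is at least the
Bhattacharyya distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:advice}]
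Fix the seed and add $(D/N)\Id$ to each covariance. The new rule has cost at most
$4D$ and information $J_1\le3J$. Stack the steps, so that given $S$ we have
$Y\sim\cN(X,\Sigma)$ in $\R^N$, with $X=X(S)$ and a block-diagonal
$\Sigma=\Sigma(S)$.

\paragraph{Step 1: The covariance.}
Apply Lemma~\ref{lem:resample} with trivial $V$, and put $K=\Sigma(S')$. Then
$I(K;S)\le J_1$. Since $K$ has the same law as $\Sigma$, its blocks $K_t$ have
the stated trace, lower bound and diagonal structure.

Let $a_1,\dots,a_N$ be the eigenvalues of $K^{-1/2}\Sigma K^{-1/2}$, and put
$\gamma_i=(a_i-1)/(a_i+1)$. The second term of \eqref{eq:bhat} equals
$-\frac14\sum_i\log(1-\gamma_i^2)$. Hence
\[
 -\tfrac12\,\E\textstyle\sum_i\log(1-\gamma_i^2)\le2J_1 .
\]

\paragraph{Step 2: An antithetic pair.}
Given $(S,K)$, use linear coordinates in which $K=\Id$ and
$\Sigma=\mathrm{diag}(a_i)$. Draw a fresh jointly Gaussian pair $Y^1,Y^2$, each
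with law $\cN(X,\Sigma)$. Let their $i$th coordinates have correlation
$-\gamma_i$, independently over $i$. With $P_Y$ the marginal law of $Y$,
\[
 I(Y^1,Y^2;S\mid K)\le\E\,\KL\big(P_{Y^1,Y^2\mid S,K}\,\|\,P_Y\otimes P_Y\big)
 =2J_1-\tfrac12\,\E\textstyle\sum_i\log(1-\gamma_i^2)\le4J_1 .
\]
Given $(S,K)$, the average $\bar Y=(Y^1+Y^2)/2$ is Gaussian with mean $X$. Its
variances in these coordinates are $a_i(1-\gamma_i)/2=a_i/(a_i+1)\in(0,1)$. So
its covariance is nondegenerate and at most $K$.

\paragraph{Step 3: The guess.}
Apply Lemma~\ref{lem:resample} to $\bar Y$ with $V=K$. Call the resampled sample
$S''$, and put $m=X(S'')$. The first term of \eqref{eq:bhat} gives
$\frac18\E\|X-m\|^2_{K^{-1}}\le4J_1$. Finally,
$I(K,m;S)\le I(K;S)+I(\bar Y;S\mid K)\le5J_1$.
\end{proof}

\section{Proof of the Efficient Description Lemma}\label{app:witness}

For positive semidefinite matrices of trace one, let
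$D_{\mathrm q}(\rho\|\rho')=\Tr\rho(\log\rho-\log\rho')$. Put
$\chi(V)=\E\,D_{\mathrm q}(\rho_V\|\E\,xx^\top)$. We use the following standard
facts~\cite{watrous}.
\begin{itemize}
\item Holevo's bound: $0\le\chi(V)\le\min\{\log d,\,I(V;x)\}$.
\item Pinsker's inequality:
$\Tr((\rho-\rho')\Pi)\le\sqrt{D_{\mathrm q}(\rho\|\rho')/2}$ for every orthogonal
projection $\Pi$.
\end{itemize}
An \emph{extension} of $V$ is a pair $V'=(V,V'')$, where $V''$ is generated from
$(x,V)$ with independent randomness. Since $\E[\rho_{V'}\mid V]=\rho_V$, we have
$\chi(V')-\chi(V)=\E\,D_{\mathrm q}(\rho_{V'}\|\rho_V)$.

\begin{proof}[Proof of Lemma~\ref{lem:witness}]
Put $q=\lceil\log_2(8d)\rceil$ and $\epsilon=1/(100q^2)$.

\paragraph{Step 1: Descriptions at several scales.}
Let $V_0$ be constant. For $1\le j<q$, let $V_j$ maximize $\chi(V)-2^{-j}I(V;x)$
to within $\epsilon$ over the extensions of $V_{j-1}$. Choose it to do at least
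as well as $V_{j-1}$ itself. Let $V_q=(V_{q-1},x)$.

For $j<q$, these choices give
$I(V_j;x)\le\sum_{l=1}^j2^l(\chi(V_l)-\chi(V_{l-1}))$. Also
$I(V_q;x)\le4d\le2^q$. Hence
\begin{equation}\label{eq:scales}
 \sum_{j=1}^q2^{-j}I(V_j;x)\le2\log d+1 .
\end{equation}
Moreover, for $1\le j\le q$, every extension $V'$ of $V_{j-1}$ satisfies
\begin{equation}\label{eq:nearopt}
 \E\,D_{\mathrm q}(\rho_{V'}\|\rho_{V_{j-1}})
 \le2^{1-j}I(V';x\mid V_{j-1})+\epsilon .
\end{equation}
For $j=1$ this is Holevo's bound. For $j>1$ it follows from the near-optimality
of $V_{j-1}$.

\paragraph{Step 2: The gain at one scale.}
Let $\alpha_j=\E\Tr(\rho_{V_j}\Pi(K))$. Draw $K^*$ from the conditional law of
$K$ given $V_j$, independently of $x$ given $V_j$, and put $V'=(V_{j-1},K^*)$.
This is an extension of $V_{j-1}$, with $\rho_{V'}=\E[\rho_{V_j}\mid V']$. By
data processing,
\[
 I(V';x\mid V_{j-1})\le I(K^*;V_j)=I(K;V_j).
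\]
The pairs $(V_j,K^*)$ and $(V_j,K)$ have the same law. So Pinsker's inequality,
Jensen's inequality and \eqref{eq:nearopt} give
\[
 \alpha_j-\alpha_{j-1}
 =\E\Tr\big((\rho_{V'}-\rho_{V_{j-1}})\Pi(K^*)\big)
 \le\sqrt{2^{-j}I(V_j;K)+\epsilon}.
\]

\paragraph{Step 3: The last efficient scale.}
Let $i\le q$ be the largest index with $I(V_i;x)\le L_0I(V_i;K)$. It exists
because $i=0$ qualifies. For $j>i$ we have $I(V_j;K)\le I(V_j;x)/L_0$. By
Cauchy--Schwarz and \eqref{eq:scales},
\[
 \alpha_q-\alpha_i\le\sqrt{q\Big(\frac{2\log d+1}{L_0}+q\epsilon\Big)}
 =\sqrt{0.02}<0.15 .
\]
Since $\alpha_q=\E\,x^\top\Pi x\ge2/5$, the choice $V=V_i$ proves the lemma.
\end{proof}

\section{Realizing a Finite Process by SGD}\label{app:realize}

\begin{lemma}\label{lem:realize}
Let the data take values in a finite set. For each string $\omega$ of data values
of length $1,\dots,T$, let $x(\omega)\in\R^{d-1}$ be given. There is a loss,
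smooth and compactly supported in $w\in\R^d$, for which one-pass SGD from $0$
with unit step size has increments $X_t=(x(Z_{1:t}),a(Z_{1:t}))$, where
$a(\omega)\in(0,1/T)$.
\end{lemma}

\begin{proof}
Choose the numbers $a(\omega)\in(0,1/T)$ linearly independent over the rationals,
and put $X(\omega)=(x(\omega),a(\omega))$. Let $w_\omega$ be the sum of $X$ over
the nonempty prefixes of $\omega$, with $w_\emptyset=0$. These finitely many
points have distinct last coordinates. Choose smooth functions $\phi_\omega$ with
disjoint compact supports, each equal to $1$ near $w_\omega$, and set
\[
 \ell(w,z)=-\sum_{|\omega|<T}\phi_\omega(w)\,\langle w,X(\omega z)\rangle .
\]
Then $-\nabla\ell(w_\omega,z)=X(\omega z)$, so by induction
$W_{t+1}=w_{Z_{1:t}}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{source} M. Partohaghighi. Information-theoretic generalization bounds
for stochastic gradient descent with predictable virtual noise.
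arXiv:2605.00064, 2026.

\bibitem{neu} G. Neu, G. K. Dziugaite, M. Haghifam and D. M. Roy.
Information-theoretic generalization bounds for stochastic gradient descent.
\emph{COLT}, 2021.

\bibitem{xu} A. Xu and M. Raginsky. Information-theoretic analysis of
generalization capability of learning algorithms. \emph{NeurIPS}, 2017.

\bibitem{pensia} A. Pensia, V. Jog and P.-L. Loh. Generalization error bounds for
noisy, iterative algorithms. \emph{ISIT}, 2018.

\bibitem{wangmao} Z. Wang and Y. Mao. On the generalization of models trained
with SGD: information-theoretic bounds and implications. \emph{ICLR}, 2022.

\bibitem{peng} Z. Peng, J. Zhang, Y. Wang, L. Qi, Y. Shi and Y. Gao. Leveraging
flatness to improve information-theoretic generalization bounds for SGD.
\emph{ICLR}, 2025. arXiv:2601.01465.

\bibitem{haghifam} M. Haghifam, B. Rodr\'iguez-G\'alvez, R. Thobaben,
M. Skoglund, D. M. Roy and G. K. Dziugaite. Limitations of information-theoretic
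generalization bounds for gradient descent methods in stochastic convex
optimization. \emph{ALT}, 2023.

\bibitem{livni} R. Livni. Information theoretic lower bounds for information
theoretic upper bounds. \emph{NeurIPS}, 2023.

\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy.
Information complexity of stochastic convex optimization. \emph{ICML}, 2024.

\bibitem{gorbunov} A. K. Gorbunov and M. S. Pinsker. Nonanticipatory and
prognostic epsilon entropies and message generation rates.
\emph{Probl. Inf. Transm.}, 1973.

\bibitem{neuhoff} D. L. Neuhoff and R. K. Gilbert. Causal source codes.
\emph{IEEE Trans. Inf. Theory}, 1982.

\bibitem{derpich} M. S. Derpich and J. {\O}stergaard. Improved upper bounds to
the causal quadratic rate-distortion function for Gaussian stationary sources.
\emph{IEEE Trans. Inf. Theory}, 2012.

\bibitem{krengel} U. Krengel and L. Sucheston. Semiamarts and finite values.
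\emph{Bull. Amer. Math. Soc.}, 1977.

\bibitem{alon} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The
online set cover problem. \emph{SIAM J. Comput.}, 2009.

\bibitem{haussler} D. Haussler and M. Opper. Mutual information, metric entropy
and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.

\bibitem{tao} T. Tao. Szemer\'edi's regularity lemma revisited.
\emph{Contrib. Discrete Math.}, 2006.

\bibitem{ahlswede} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces
and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 1976.

\bibitem{gohari} C. Wang and A. Gohari. Matrix $\Phi$-entropic measures of
dependence. arXiv:2610.29576, 2026.

\bibitem{tishby} N. Tishby, F. C. Pereira and W. Bialek. The information
bottleneck method. \emph{Allerton}, 1999.

\bibitem{aaronson} S. Aaronson. Limitations of quantum advice and one-way
communication. \emph{Theory Comput.}, 2005.

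\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de
B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.

\bibitem{gsv} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum
mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.

\bibitem{watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge
University Press, 2018.

\end{thebibliography}
\end{document}
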